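# Process-constrained batch optimisation of concave functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In many experiments some variables are hard to change, and all trials in a batch must share their values. Optimising all variables jointly uses few trials but many set-ups. Nesting an inner optimisation inside an outer one uses few set-ups but many trials. We show that for concave responses there is no need to choose. Suppose that $m$ of the $d$ variables are constrained. We give a deterministic cutting-plane method, *pc-CP*, that changes them $O(m\log(1/\varepsilon))$ times and makes $O(d\log^2 d\,\log(1/\varepsilon))$ queries. The first bound is optimal up to a constant, and the second up to the factor $\log^2 d$. No smoothness or strong concavity is assumed. When experiments return only function values, in batches of size $K\le d$, we deduce that the optimal number of batches at inverse-polynomial accuracy is $\tilde\Theta(m^2+d^2/K)$. This improves on both the joint and the nested approach by a factor of up to $\sqrt d$.

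## 1 Introduction

Control variables are rarely equally easy to adjust. Samples in one furnace share a temperature, and changing the geometry of a device takes longer than changing a pump speed. Vellanki et al. [23] formalised this as *process-constrained batch optimisation*. They proposed a basic scheme, which models all variables jointly, and a nested scheme, which treats the constrained variables in an outer loop. Their analysis concerns the convergence of the nested scheme. It leaves open how much the constraint costs, and whether either design is the right one.

We answer these questions for concave responses. With the usual stationary kernels, the worst-case cost of Bayesian optimisation is already exponential in the dimension. For concave responses it is polynomial, so one can ask how it divides between the two kinds of variables.

Write $x=(c,u)$, where $c\in\mathbb R^m$ is constrained, $u\in\mathbb R^n$ is unconstrained, $m,n\ge1$ and $d=m+n$. We wish to maximise $f(x)$. Batch $t$ consists of at most $K$ points

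$$(c_t,u_{t,1}),\dots,(c_t,u_{t,K}),$$

all chosen before any of them is evaluated. A *set-up* is a maximal run of consecutive experiments with the same $c$.

The core of the problem is the classical *cutting game*. The player queries $x\in\mathbb R^d$. An oracle returns a nonzero vector $g=(g^c,g^u)$, and only the points $y$ with $\langle g,y-x\rangle\ge0$ survive. The player *wins at accuracy $\varepsilon$* when the surviving part of $P_0=[-1,1]^d$ contains no translate of $\varepsilon P_0$.

**Theorem 1.** *Let $\varepsilon\in(0,1/2]$. The deterministic algorithm pc-CP wins at accuracy $\varepsilon$ with at most $400\,m\log(1/\varepsilon)+1$ set-ups and $O(d\log^2d\,\log(1/\varepsilon))$ queries.*

The number of set-ups is therefore what it would be if $u$ did not exist. The number of queries is nearly what it would be if $c$ were free to change. For experiments that return only values, this gives the following.

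**Theorem 2.** *Let $\mathcal X\subseteq P_0$ be a compact convex set containing the Euclidean unit ball. Let $f$ be concave and $1$-Lipschitz on $\mathcal X$, and let $\varepsilon,\eta\in(0,1/2]$.*

*(a) For every $K$, a randomised process-constrained algorithm finds an $\varepsilon$-optimal point with probability at least $1-\eta$, using $O(m^2\log(d/\varepsilon))$ set-ups and*

$$T=O\Big(\big[m^2+(d+d^2/K)\log^2d\big]\log(d/\varepsilon)\Big)\quad\text{batches.}$$

*(b) There are universal constants $m_0,\varepsilon_0>0$ with the following property. Let $\mathcal X$ be the unit ball, $m\ge m_0$ and $\varepsilon\le\varepsilon_0/\sqrt d$. Every randomised process-constrained algorithm that succeeds with probability at least $1/2$ on all such $f$ needs $\Omega(m^2/\log m)$ set-ups and $\Omega\big(m^2/\log m+d^2/(K\log d)\big)$ batches.*

At these accuracies the bounds match up to logarithms whenever $K\le d$ or $m\ge\sqrt d$. In that range, batching gives a linear speed-up until $K\approx(d/m)^2$, and no further speed-up beyond it. The table compares pc-CP with the joint and nested uses of optimal cutting-plane methods. It assumes $n\ge m$ and omits logarithms.

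| Method | Cuts: set-ups | Cuts: queries | Values: set-ups | Values: batches |
|---|---|---|---|---|
| Joint | $d$ | $d$ | $md$ | $md+d^2/K$ |
| Nested | $m$ | $md$ | $m^2$ | $md+md^2/K$ |
| **pc-CP** | $m$ | $d$ | $m^2$ | $m^2+d+d^2/K$ |
| Lower bound | $m$ | $d$ | $m^2$ | $m^2+d^2/K$ |

The difficulty is that pc-CP can afford only about $d/m$ queries at each value of $c$. This is far too few to solve the inner problem. The cuts found at one value of $c$ must therefore remain useful after $c$ has moved. Section 3 constructs a potential that ensures this, and Section 4 derives Theorem 2 and the lower bounds.

## 2 Related background

### 2.1 Batch and process-constrained optimisation

The batch methods of [4, 6] allow every variable to differ within a batch. Process constraints were introduced in [23] and extended empirically to hierarchies in [11]. Calandriello et al. [3] limit the number of switches in Gaussian process optimisation, where a change in any variable counts as a switch.

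### 2.2 Cutting-plane methods

The centre-of-gravity method [14] has the optimal query complexity $\Theta(d\log(1/\varepsilon))$ [17]. The inscribed-ellipsoid method [21] and Vaidya's method [22] have comparable bounds. All three may change every coordinate at every step. With function values alone, $\tilde O(d^2)$ evaluations suffice [19, 13]. Matching lower bounds were recently proved for deterministic [12] and randomised [24] algorithms.

Nesting goes back to Benders decomposition [1]. Gladin et al. [10] nest a gradient method inside Vaidya's method and obtain the product of the two complexities. Fomin and Gasnikov [8] avoid accurate inner solves in saddle-point problems with a low-dimensional block. Both works assume that the large block is smooth and strongly convex. Dong et al. [7] obtain an additive bound on the subgradient calls needed for sums of low-dimensional nonsmooth functions.

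### 2.3 Set-ups vs. oracle calls

The two-block and decomposable results above count calls to different oracles. We restrict the points at which a single oracle is called, and both blocks may be nonsmooth. To our knowledge, no earlier method combines $\tilde O(m)$ set-ups with $\tilde O(d)$ queries.

### 2.4 Standard facts

Logarithms are natural and vector norms are Euclidean unless marked otherwise.

- **(F1)** Marginals of log-concave functions are log-concave [18].
- **(F2)** Under a log-concave density, a halfspace whose boundary passes through the mean has mass in $[1/e,1-1/e]$. A log-concave density on $\mathbb R$ with variance $1$ is bounded by $1$ [16].
- **(F3)** Suppose $w$ has density proportional to $e^{-F}$, with $F\in C^2$ and $\nabla^2F\succ0$. Then $\operatorname{Var}\langle\xi,w\rangle\le\mathbb E\,\xi^\top(\nabla^2F)^{-1}\xi$ [2].
- **(F4)** Let $s$ be affine and nonnegative on a convex body in $\mathbb R^d$. Its value at the centroid is at least $\max s/(d+1)$ (Minkowski–Radon).
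- **(F5)** Let $F(z,t)$ and $\partial_tF$ be continuous, with $z$ in a compact set. If all maximisers at $t_0$ have the same $\partial_tF$, this is the derivative of $\max_zF(z,t)$ at $t_0$ [5].

## 3 Proposed method

Set

$$\kappa=\frac dm,\quad R=4d(d+1),\quad L=1+\log R,\quad p=1-\frac1L,$$
$$M=\lceil C_0\kappa\log^2d\rceil,\qquad \Gamma=24\cdot21^2\log(2M).$$

Then $3/4<p<1$. Since $1\le\kappa\le d$, we can fix the universal constant $C_0$ so that

$$M>160\,\Gamma L\kappa.\tag{1}$$

**The potential.** The algorithm maintains a polytope $P=\{x:s_i(x)\ge0\ \forall i\}$ with nonempty interior. The $s_i$ are nonconstant affine functions: the facets of $P_0$ and the cuts received so far. Let $a_i=\nabla_us_i$.

A *design* is a probability measure $\nu$ on $P$ whose $c$-marginal $\nu_c$ has a bounded density. Let $H(\nu)$ be the differential entropy of $\nu_c$. An invertible $n\times n$ matrix $U$ and a design $\nu$ form an *admissible pair* if

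$$\|Ua_i\|^p\le\mathbb E_\nu\,s_i^p\quad\text{for all }i.\tag{2}$$

Define

$$\Phi(P)=\sup\{\log|\det U|+\kappa H(\nu):(U,\nu)\text{ admissible}\}.$$

By Jensen's inequality, (2) implies $\|Ua_i\|\le\mathbb E_\nu s_i$. Thus $U$ describes an ellipsoid in the $u$-directions that fits around the mean of $\nu$, as in [21]. The weight $\kappa$ makes it expensive to lose uncertainty about $c$. Taking $p$ slightly below $1$ will keep the means of all nearly optimal designs close together.

**Its dual.** For continuous $\psi$ on $P$, put

$$\psi^*(c)=\max_{u:(c,u)\in P}\psi(c,u),\qquad\Lambda(\psi)=\kappa\log\int e^{\psi^*(c)/\kappa}\,dc,$$

where the integral is over the projection of $P$. Let $q_\psi\propto e^{\psi^*/\kappa}$ be the corresponding density. Expanding the relative entropy shows that every design satisfies

$$\Lambda(\psi)-\mathbb E_\nu\psi-\kappa H(\nu)=\kappa\,\mathrm{KL}(\nu_c\|q_\psi)+\mathbb E_\nu[\psi^*-\psi]\ \ge0.\tag{3}$$

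For weights $v_i\ge0$, define

$$\psi_v=\frac1p\sum_iv_is_i^p,\qquad A(v)=\sup_U\Big\{\log|\det U|-\frac1p\sum_iv_i\|Ua_i\|^p\Big\}.$$

The second problem is the one that defines the $\ell_p$ Lewis position [15, 20].

Let $v$ minimise $J(v)=A(v)+\Lambda(\psi_v)$, and let $U$ attain $A(v)$. Write $\psi=\psi_v$ and $q=q_\psi$. Since $\psi$ is concave, $q$ is log-concave. Let $\mu$ be the design that draws $c$ from $q$ and takes the $u$ maximising $\psi(c,\cdot)$. Let $\bar x=(\bar c,\bar u)$ be its mean. For $v_i>0$, put

$$\lambda_i=v_i\|Ua_i\|^p,\qquad b_i=\frac{Ua_i}{\|Ua_i\|},\qquad r_i=\frac{s_i}{\|Ua_i\|}.$$

Lemma 1 shows that these objects are well defined. They satisfy

$$\psi=\frac1p\sum_i\lambda_ir_i^p,\qquad r_i(\bar c,\bar u+U^\top w)=r_i(\bar x)+\langle b_i,w\rangle.\tag{4}$$

**The inner prior.** Let $G=\{i:v_i>0,\ \max_Pr_i^p\le R\}$. Let $\rho(t)=(1+|t|)\log(1+|t|)-|t|$, so that $\rho(0)=\rho'(0)=0$ and $\rho''(t)=1/(1+|t|)$. On $\mathbb R^n$, define

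$$V(w)=\sum_{i\in G}\lambda_i\,\rho(\langle b_i,w\rangle),\qquad\pi(dw)\propto e^{-\Gamma V(w)}dw.$$

---

**Algorithm 1** pc-CP: process-constrained cutting planes.

Start from $P=P_0$. Run $S=\lfloor400\,m\log(1/\varepsilon)\rfloor+1$ stages, stopping early if $P$ has empty interior. In each stage:

1. Compute $U,\bar c,\bar u$ and $\pi$ for the current $P$. Set $\Omega_0=\mathbb R^n$.
2. For $j=1,\dots,M$:
   - Let $w_j$ be the mean of $\pi$ conditioned on $\Omega_{j-1}$.
   - Query $x_j=(\bar c,\bar u+U^\top w_j)$, read $g_j^u$, and set $h_j=Ug_j^u$.
   - Set $\Omega_j=\Omega_{j-1}\cap\{w:\langle h_j,w-w_j\rangle\ge0\}$.
3. Read $g_1^c,\dots,g_M^c$. Add the constraints $z_j(y)=\langle g_j,y-x_j\rangle\ge0$ to $P$.

---

Each stage uses one set-up. The components $g_j^c$ are not needed until the stage ends, which will matter in Section 4.

### 3.1 Convergence analysis for pc-CP

We show that each stage lowers $\Phi$ by $\kappa/200$. If it did not, a nearly optimal pair would survive. From it we would obtain a large ellipsoid in the slice $c=\bar c$, close to $\bar x$, that satisfies all the new cuts. The inner loop excludes every such ellipsoid.

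Write $\operatorname{Def}(\nu)$ for the quantity (3) at the optimal $\psi$. It is convex in $\nu$, and $\operatorname{Def}(\mu)=0$. For an invertible matrix $W$ with singular values $\sigma_l$, put

$$D(W)=\sum_l\Big(\frac{\sigma_l^p-1}{p}-\log\sigma_l\Big).$$

Each summand is nonnegative and vanishes only at $\sigma_l=1$.

**Lemma 1.** *The minimiser $v$ and the maximiser $U$ exist, the design $\mu$ is well defined, and $a_i\ne0$ whenever $v_i>0$. The pair $(U,\mu)$ is admissible and attains $\Phi(P)$. Moreover,*

$$\sum_i\lambda_ib_ib_i^\top=I,\qquad\mathbb E_\mu r_i^p=1\quad\text{whenever }v_i>0.\tag{5}$$

*Every admissible pair $(U',\nu)$ satisfies*

$$\Phi(P)-\log|\det U'|-\kappa H(\nu)\ \ge\ \operatorname{Def}(\nu)+D(U'U^{-1}).\tag{6}$$

The proof is a duality calculation, given in the supplementary material.

**Lemma 2.** *If $P$ contains a translate of $\varepsilon P_0$, then $\Phi(P_0)-\Phi(P)\le2d\log(1/\varepsilon)$.*

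*Proof.* For a pair admissible for $P_0$, the facets $1\pm u_l$ give $\|Ue_l\|\le1$. Hadamard's inequality gives $|\det U|\le1$. Hence $\Phi(P_0)\le\kappa m\log2=d\log2$.

Suppose $P\supseteq(c_0,u_0)+\varepsilon P_0$. Take $U=\varepsilon I$, and take $\nu$ uniform on $(c_0+\varepsilon[-1,1]^m)\times\{u_0\}$. On this set $s_i\ge\varepsilon\|a_i\|$, so the pair is admissible. Thus $\Phi(P)\ge n\log\varepsilon+d\log(2\varepsilon)$. ☐

The next lemma shows that the constraints in $G$ control every direction.

**Lemma 3.** *The matrix $B=\sum_{i\in G}\lambda_ib_ib_i^\top$ satisfies $I/2\preceq B\preceq I$. For $i\in G$ we have $r_i^{1-p}\le e$ on $P$, and $1\le r_i(\bar x)\le e$.*

*Proof.* Fix $y\in P$ and $t\in(0,1)$. Apply (3) to the law of $(1-t)Y+ty$ with $Y\sim\mu$. Its entropy is $H(\mu)+m\log(1-t)$. By concavity of $\psi$,

$$t\big(\psi(y)-\mathbb E_\mu\psi\big)+d\log(1-t)\le0.$$

Letting $t\to0$ gives $\psi(y)\le\mathbb E_\mu\psi+d$. By (5), $\mathbb E_\mu\psi=n/p$. So $\sum_i\lambda_ir_i(y)^p\le2d$ throughout $P$.

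Take $y$ to be the centroid of $P$. By (F4), $r_i(y)^p>R/(d+1)=4d$ whenever $v_i>0$ and $i\notin G$. These indices therefore have total weight $\lambda_i$ at most $1/2$, which proves the first claim.

For $i\in G$ we have $r_i^{1-p}\le R^{(1-p)/p}=R^{1/(L-1)}=e$. Hence $r_i(\bar x)=\mathbb E_\mu r_i\le e\,\mathbb E_\mu r_i^p=e$. Jensen's inequality gives $r_i(\bar x)\ge1$. ☐

The main estimate comes next. Its proof applies Prékopa's theorem to a perspective function, a device used for concentration in [9].

**Lemma 4.** *If a design $\nu$ has mean $x$, then*

$$\sum_{i\in G}\lambda_i\,\rho\big(r_i(x)-r_i(\bar x)\big)\le e^2L\operatorname{Def}(\nu).$$

*Proof.* Let $\beta=1/(eL)$ and $\bar r_i=r_i(\bar x)$. For $t\in(0,\infty)^G$, put

$$\psi^t=\psi+\beta\sum_{i\in G}\lambda_ir_i\log t_i=\Big[\psi+\beta\sum_{i\in G}\lambda_ir_i\log r_i\Big]-\beta\sum_{i\in G}\lambda_ir_i\log\frac{r_i}{t_i}.$$

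The function $r^p/p+\beta r\log r$ has second derivative $(\beta-r^{p-1}/L)/r$. This is nonpositive when $r^{1-p}\le e$, so by Lemma 3 the bracket is concave on $P$. The function $-r\log(r/t)$ is jointly concave. Therefore $\psi^t(c,u)$ is jointly concave in $(c,u,t)$.

Maximising over $u$ preserves concavity, so (F1) shows that $t\mapsto\Lambda(\psi^t)$ is concave. By (F5) and dominated convergence, its gradient at $t=\mathbf 1$ is $(\beta\lambda_i\bar r_i)_{i\in G}$. Hence

$$\Lambda(\psi^t)\le\Lambda(\psi)+\beta\sum_{i\in G}\lambda_i\bar r_i(t_i-1).$$

In the other direction, (3) applied to $\psi^t$ gives

$$\Lambda(\psi^t)\ge\Lambda(\psi)-\operatorname{Def}(\nu)+\beta\sum_{i\in G}\lambda_ir_i(x)\log t_i.$$

Combine the two inequalities and let $t_i\to r_i(x)/\bar r_i$. With $\Delta_i=r_i(x)-\bar r_i$, this gives

$$\beta\sum_{i\in G}\lambda_i\Big[(\bar r_i+\Delta_i)\log\Big(1+\frac{\Delta_i}{\bar r_i}\Big)-\Delta_i\Big]\le\operatorname{Def}(\nu).$$

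As a function of $\Delta_i$, the bracket and its derivative vanish at $0$. Its second derivative is $1/(\bar r_i+\Delta_i)\ge\rho''(\Delta_i)/e$, because $\bar r_i\le e$. So the bracket is at least $\rho(\Delta_i)/e$. ☐

The mean of a surviving design need not lie in the queried slice. We now move it there.

**Lemma 5.** *Let $\nu'$ be a design with a log-concave $c$-marginal and $\operatorname{Def}(\nu')\le\kappa/200$. There is a design $\nu$ with $c$-mean $\bar c$ such that $\nu\ll\nu'$, $\nu\ge\nu'/21$ and $\operatorname{Def}(\nu)\le4\kappa$.*

*Proof.* Let $q'$ be the density of $\nu'_c$, and let $c'$ be its mean. By Pinsker's inequality, $q'$ and $q$ are within $1/20$ in total variation. Choose affine coordinates for $c$ in which $q$ has mean $\bar c=0$ and identity covariance. This does not change $\operatorname{Def}$.

First we show that $\|c'\|<2$. If $c'\ne0$, then by (F2) the halfspace $\{\langle c',c-c'\rangle\ge0\}$ has $q$-mass at least $1/e-1/20>1/4$. Chebyshev's inequality bounds this mass by $\|c'\|^{-2}$.

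Next, fix a unit vector $\xi$ and let $E=\{\langle\xi,c\rangle\ge1/10\}$. By (F2),

$$\alpha:=\nu'(E)\ge1/e-1/10-1/20>1/5.$$

Since $t\log t\ge-1/e$, we have $\int_{E^c}q'\log(q'/q)\ge-1/e$. It follows that

$$\operatorname{Def}\big(\nu'(\cdot\mid E)\big)\le\frac{\operatorname{Def}(\nu')+\kappa/e}{\alpha}+\kappa\log\frac1\alpha\le4\kappa.$$

Consider the designs that are absolutely continuous with respect to $\nu'$ and have $\operatorname{Def}\le4\kappa$. Their $c$-means form a convex set whose support function is at least $1/10$ in every unit direction. This set therefore contains the open ball of radius $1/10$. In particular, one such design $\nu_0$ has $c$-mean $-c'/20$. Take $\nu=(\nu'+20\nu_0)/21$. ☐

We turn to the inner loop.

**Lemma 6.** *The measure $\pi$ is symmetric and log-concave, with covariance at most $(12/\Gamma)I$. For every unit vector $\xi$, we have $\pi\{\langle\xi,w\rangle\ge1/21\}\le1/(2M)$.*

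This follows from (F3). The derivation is in the supplementary material.

**Lemma 7.** *Suppose $h_1,\dots,h_M$ are nonzero. Then there are no $\delta\in\mathbb R^n$ and invertible $W$ such that*

$$V(\delta)\le30L\kappa,\qquad D(W)\le\frac\kappa{200},\qquad\langle h_j,\delta-w_j\rangle\ge\frac{\|Wh_j\|}{21}\quad\text{for all }j.$$

*Proof.* Suppose they exist. Replacing $W$ by $(W^\top W)^{1/2}$, we may assume that $W$ is positive definite. Let $Z$ have the same eigenvectors as $W$, with eigenvalues $\min(\sigma_l,1)$. Let $\pi'$ be the law of $\delta+Zw$ for $w\sim\pi$.

Since $\|Zh_j\|\le\|Wh_j\|$, Lemma 6 and a union bound give $\pi'(\Omega_M)\ge1/2$. By (F2), $\pi(\Omega_M)\le(1-1/e)^M$. The data-processing inequality then gives

$$\mathrm{KL}(\pi'\|\pi)\ge\pi'(\Omega_M)\log\frac1{\pi(\Omega_M)}-\log2\ge\frac M5-1.\tag{7}$$

For an upper bound, a change of variables gives

$$\mathrm{KL}(\pi'\|\pi)=\Gamma\,\mathbb E\big[V(\delta+Zw)-V(w)\big]-\log\det Z.$$

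The function $\rho''$ is even and decreasing on $[0,\infty)$. Hence, for real $t$ and $a$,

$$\rho(t+a)+\rho(t-a)-2\rho(t)=\int\rho''(t+s)\,(|a|-|s|)_+\,ds\le2\rho(a).$$

By symmetry of $\pi$, it follows that $\mathbb EV(\delta+Zw)\le V(\delta)+\mathbb EV(Zw)$.

Since $\nabla^2V\preceq I$,

$$V(Zw)-V(w)\le-\langle\nabla V(w),(I-Z)w\rangle+\tfrac12\|(I-Z)w\|^2.$$

Integration by parts gives $\Gamma\,\mathbb E\langle\nabla V(w),(I-Z)w\rangle=\operatorname{tr}(I-Z)$. With the covariance bound of Lemma 6, we obtain

$$\mathrm{KL}(\pi'\|\pi)\le\Gamma V(\delta)+\sum_{\sigma_l<1}\big[\sigma_l-1-\log\sigma_l+6(1-\sigma_l)^2\big].$$

For $0<\sigma\le1$,

$$\frac{(1-\sigma)^2}2\le\sigma-1-\log\sigma\le\frac1p\Big(\frac{\sigma^p-1}p-\log\sigma\Big).$$

The second inequality follows by comparing second derivatives in $\log\sigma$. Therefore

$$\mathrm{KL}(\pi'\|\pi)\le30\Gamma L\kappa+13D(W)/p\le30\Gamma L\kappa+\kappa.$$

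Together with (7), this gives $M\le160\Gamma L\kappa$, contradicting (1). ☐

**Lemma 8.** *Let $P'$ be the polytope after one stage. If $P'$ has nonempty interior, then $\Phi(P')\le\Phi(P)-\kappa/200$.*

*Proof.* Suppose not. Let $(U',\mu')$ be the optimal pair for $P'$ given by Lemma 1, and put $W=U'U^{-1}$. This pair is also admissible for $P$. So (6) gives

$$\operatorname{Def}(\mu')+D(W)\le\kappa/200.$$

Apply Lemma 5 to $\mu'$. The resulting design $\nu$ is supported on $P'$, and its mean has the form $x=(\bar c,\bar u+U^\top\delta)$. By (4) and Lemma 4,

$$V(\delta)\le4e^2L\kappa\le30L\kappa.$$

Each $z_j$ is nonnegative on $P'$, and $\nu\ge\mu'/21$. Using admissibility for $P'$,

$$\langle h_j,\delta-w_j\rangle=z_j(x)=\mathbb E_\nu z_j\ \ge\ \frac{\mathbb E_{\mu'}z_j}{21}\ \ge\ \frac{\|U'g_j^u\|}{21}=\frac{\|Wh_j\|}{21}.\tag{8}$$

If $h_j=0$, then $z_j$ is a nonconstant function of $c$ alone. Since $\mu'_c$ has a density, $\mathbb E_{\mu'}z_j>0$, while the left side of (8) is zero. So every $h_j$ is nonzero, and $(\delta,W)$ contradicts Lemma 7. ☐

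*Proof of Theorem 1.* If the algorithm stops early, it has won. Otherwise, suppose that the final polytope contains a translate of $\varepsilon P_0$. By Lemma 8, the potential has fallen by at least $S\kappa/200>2d\log(1/\varepsilon)$. This contradicts Lemma 2. The algorithm uses at most $S$ set-ups and $SM$ queries. ☐

## 4 Application to experiments

### 4.1 Experiments that return gradients

Let $f$ be concave and Lipschitz on $P_0$, with maximiser $x^*$. Answer queries inside $P_0$ with a supergradient, stopping if it is zero. Answer queries outside $P_0$ with the inward normal of a violated facet.

On the cube $x^*+\varepsilon(P_0-x^*)$ we have $f\ge\max f-\varepsilon(\max f-\min f)$. If every queried point of $P_0$ had a smaller value, this cube would survive all the cuts. So the best queried point has relative error at most $\varepsilon$, within the budgets of Theorem 1.

### 4.2 Experiments that return values

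We estimate supergradients by finite differences at randomly perturbed points, as in [13]. Two perturbation scales allow all the $c$-derivatives of a stage to share the same $m+1$ set-ups.

Put $\alpha=\varepsilon/(6\sqrt d)$ and $\mathcal X'=(1-\alpha)\mathcal X$. Every point within distance $\alpha$ of $\mathcal X'$ lies in $\mathcal X$. Let $N=SM$ be the query budget of pc-CP at accuracy $\varepsilon/(6d)$, and put $\tau=\eta\varepsilon/(80Nd^{3/2})$.

---

**Algorithm 2** pc-CP with function values.

Run pc-CP at accuracy $\varepsilon/(6d)$. Answer any query outside $\mathcal X'$, without an experiment, by a cut that preserves $\mathcal X'$. Treat the other queries $x_j=(\bar c,u_j)$ of a stage as follows.

1. Draw $\hat u_j$ uniformly from $u_j+[-\tau,\tau]^n$. Let $g_j^u$ be the vector of forward differences in $u$ at $(\bar c,\hat u_j)$, with step $\tau^2$.
2. When the stage ends, draw one point $\hat c$ uniformly from $\bar c+[-\tau^3,\tau^3]^m$. For every $j$, let $g_j^c$ be the vector of forward differences in $c$ at $(\hat c,\hat u_j)$, with step $\tau^4$.

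Stop early if some $g_j$ is zero. Return the evaluated point with the largest observed value.

---

**Lemma 9.** *Suppose each observed value has error at most $\tau^5$, and the errors do not depend on future random draws. With probability at least $1-\eta$, every query $x_j\in\mathcal X'$ of every stage satisfies*

$$f(y)\le f(x_j)+\langle g_j,y-x_j\rangle+\varepsilon/4\quad\text{for all }y\in\mathcal X.$$

The derivation is in the supplementary material.

*Proof of Theorem 2(a).* Let $x^*$ maximise $f$. Let $Q$ be the ball of radius $\alpha$ centred at $(1-2\alpha)x^*$. Then $Q\subseteq\mathcal X'$, and $f\ge f(x^*)-\varepsilon/2$ on $Q$. The ball $Q$ also contains a translate of $(\varepsilon/(6d))P_0$.

Work on the event of Lemma 9. Suppose every query in $\mathcal X'$ had value below $f(x^*)-3\varepsilon/4$. Then each of them would satisfy $\langle g_j,y-x_j\rangle>0$ for all $y\in Q$. No $g_j$ would vanish and $Q$ would survive, contrary to Theorem 1. So some query in $\mathcal X'$ has value at least $f(x^*)-3\varepsilon/4$. The returned point is worse by at most $\sqrt d\,\tau+2\tau^5\le\varepsilon/4$.

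Each stage uses at most $m+2$ set-ups. Its number of batches is at most

$$M\Big\lceil\frac{n+1}K\Big\rceil+(m+1)\Big\lceil\frac MK\Big\rceil\le M+m+1+\frac{M(d+2)}K.$$

Multiplying by $S=O(m\log(d/\varepsilon))$ gives the stated bounds. ☐

Independent Gaussian noise can be reduced below $\tau^5$, with high probability, by polynomially many replicates of each experiment. Replicates share a set-up, so the bound on set-ups is unchanged. We do not claim that the resulting number of noisy evaluations is optimal.

### 4.3 Lower bounds

*Proof of Theorem 2(b).* Zhang et al. [24] prove the following for all sufficiently large $k$. A randomised algorithm that minimises every convex $2$-Lipschitz function on the unit ball of $\mathbb R^k$ to accuracy $k^{-1/2}$, with probability at least $1/2$, needs $\Omega(k^2/\log k)$ exact values. Rescale this to concave $1$-Lipschitz functions.

Taking $k=d$ gives $TK=\Omega(d^2/\log d)$. Next take $k=m$ and let $f$ depend only on $c$. Each set-up then reveals a single value, so $\Omega(m^2/\log m)$ set-ups are needed. Each set-up takes at least one batch. ☐

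Finally, we show that Theorem 1 is nearly tight, and that warm-starting a nested method cannot achieve it. Call a player *nested* if it leaves a value $c$ only when the slice $\{u:(c,u)\in\operatorname{int}P\}$ contains no open axis-parallel cube of side $1$. This requires only constant accuracy in the inner problem, and allows all earlier cuts to be reused.

**Proposition 3.** *Every deterministic player needs at least $m\lfloor\log_2(1/\varepsilon)\rfloor$ set-ups in the worst case, and at least $d\lfloor\log_2(1/\varepsilon)\rfloor$ queries in the worst case. A nested player needs at least $mn\lfloor\log_4(1/\varepsilon)\rfloor$ queries.*

*Proof.* For the query bound, the oracle maintains a box. It cuts the coordinates in cyclic order and always keeps the longer piece. For the set-up bound it does the same with the $c$-coordinates only, repeating one cut throughout each set-up.

Against a nested player, the oracle maintains a box $C$ such that $C\times[-1,1]^n$ survives. A set-up at $\bar c\notin\operatorname{int}C$ is answered by a cut in $c$ that preserves $C$.

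If $\bar c\in\operatorname{int}C$, the oracle takes the next $c$-coordinate $l$ in cyclic order. It replaces that side of $C$ by the end quarter farther from $\bar c_l$. It answers the queries of this set-up with vectors $(\pm te_l,\pm e_i)$, cycling through $i=1,\dots,n$. The first sign points towards the new box. The second keeps the longer piece of the current $u_i$-interval in the slice. The number $t$ is chosen large enough that the new $C\times[-1,1]^n$ survives.

After $n$ such queries, the slice at $\bar c$ still contains an open cube of side $1$. So the player spends at least $n$ queries before leaving. After $m\lfloor\log_4(1/\varepsilon)\rfloor$ set-ups of this kind, every side of $C$ has length at least $2\varepsilon$, and the player has not yet won. ☐

## 5 Conclusion

For concave responses, the optimal number of set-ups and a nearly optimal number of experiments can be attained together. The inner problem should be left unsolved: about $d/m$ cuts per value of $c$ suffice, provided they are taken with respect to a suitable prior. With function values and batches of size $K\le d$, the process constraint adds $\tilde\Theta(m^2)$ batches to the unconstrained cost $\tilde\Theta(d^2/K)$.

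Our bounds count experiments. We have not analysed the running time of pc-CP or optimised its constants. We also do not settle whether the factor $\log^2d$ is necessary, the batch complexity when $K>d$ and $m<\sqrt d$, or the extension to hierarchies with more than two levels.

## References

[1] J. F. Benders. Partitioning procedures for solving mixed-variables programming problems. *Numer. Math.*, 1962.

[2] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[3] D. Calandriello, L. Carratino, A. Lazaric, M. Valko and L. Rosasco. Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. arXiv:2201.12909.

[4] E. Contal, D. Buffoni, A. Robicquet and N. Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. *ECML PKDD*, 2013.

[5] J. M. Danskin. The theory of max-min, with applications. *SIAM J. Appl. Math.*, 1966.

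[6] T. Desautels, A. Krause and J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 2014.

[7] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

[8] I. Fomin and A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.

[9] M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.

[10] E. Gladin, M. Alkousa and A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. arXiv:2102.00584.

[11] M. Grimm, S. Paul and P. Chainais. Process-constrained batch Bayesian approaches for yield optimization in multi-reactor systems. arXiv:2408.02551.

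[12] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335.

[13] Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

[14] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 1965. D. J. Newman. Location of the maximum on unimodal surfaces. *J. ACM*, 1965.

[15] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[16] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

[17] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

[19] V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*, 1996.

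[20] G. Schechtman and A. Zvavitch. Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$. *Math. Nachr.*, 2001.

[21] S. Tarasov, L. Khachiyan and I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.*, 1988.

[22] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.*, 1996.

[23] P. Vellanki, S. Rana, S. Gupta, D. Rubin, A. Sutti, T. Dorin, M. Height, P. Sanders and S. Venkatesh. Process-constrained batch Bayesian optimisation. *NeurIPS*, 2017.

[24] H. Zhang, C. Zhang, Z. Qi and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.

## Supplementary material

**Derivation for Lemma 1.** By (3), for every $v\ge0$, every invertible $U'$ and every design $\nu$,

$$J(v)\ge\log|\det U'|+\kappa H(\nu)+\frac1p\sum_iv_i\big(\mathbb E_\nu s_i^p-\|U'a_i\|^p\big).\tag{9}$$

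Take $\nu$ uniform on $P$ and $U'$ a small multiple of $I$. Every coefficient of $v_i$ is then positive, so $J$ is coercive. It is also lower semicontinuous. It is finite at $v=\mathbf 1$, because the $a_i$ span $\mathbb R^n$. Hence a minimiser $v$ exists.

Since $A(v)$ is finite, the vectors $a_i$ with $v_i>0$ span $\mathbb R^n$. Otherwise one could stretch $U$ orthogonally to their span at no cost. This has two consequences. The function $\psi_v$ is strictly concave in $u$, so $\mu$ is well defined. Also, the supremum defining $A$ is attained, in a fixed compact set of invertible matrices, for all nonnegative weights near $v$.

Differentiating along $(I+tE)U$, for arbitrary matrices $E$, gives $\sum_i\lambda_ib_ib_i^\top=I$. For now, terms with $a_i=0$ are omitted. Let $W$ have singular values $\sigma_l$ and right singular vectors $\xi_l$. Concavity of $t^{p/2}$ gives

$$\sum_i\lambda_i\|Wb_i\|^p\ge\sum_i\lambda_i\sum_l\sigma_l^p\langle b_i,\xi_l\rangle^2=\sum_l\sigma_l^p.$$

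Since $A(v)=\log|\det U|-n/p$, it follows that

$$A(v)\ge\log|\det U'|-\frac1p\sum_iv_i\|U'a_i\|^p+D(U'U^{-1}).\tag{10}$$

In particular, any two maximisers differ by a left orthogonal factor. They therefore give the same values $\|Ua_i\|$.

By (F5) and dominated convergence,

$$\partial_iJ(v)=\frac1p\big(\mathbb E_\mu s_i^p-\|Ua_i\|^p\big),$$

where the derivative is one-sided if $v_i=0$. At the minimiser it is nonnegative, and it is zero when $v_i>0$. So $(U,\mu)$ is admissible. If $a_i=0$, then $s_i$ is a nonconstant function of $c$, so $\mathbb E_\mu s_i^p>0$ and hence $v_i=0$. This proves (5).

It also follows that $J(v)=\log|\det U|+\kappa H(\mu)$. By (9), no admissible pair has a larger value, so $J(v)=\Phi(P)$. Finally, adding (3) and (10) and using (2) gives (6). ☐

**Derivation for Lemma 6.** By Lemma 3, $V$ is even, has a positive definite Hessian and grows superlinearly. For a unit vector $\xi$, write $\xi=\sum_{i\in G}\lambda_i\gamma_ib_i$ with $\gamma_i=\langle b_i,B^{-1}\xi\rangle$. Then $\sum_{i\in G}\lambda_i\gamma_i^2=\xi^\top B^{-1}\xi\le2$. The Cauchy–Schwarz inequality gives

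$$\xi^\top(\nabla^2V(w))^{-1}\xi=\sup_{y\ne0}\frac{\langle\xi,y\rangle^2}{y^\top\nabla^2V(w)\,y}\le\sum_{i\in G}\lambda_i\gamma_i^2\big(1+|\langle b_i,w\rangle|\big).$$

Consider the tilted measure proportional to $e^{\langle\theta,w\rangle}\pi(dw)$. Let $\bar w_\theta$ be its mean, and let $\chi_\theta^2$ be the operator norm of its covariance. By (F3),

$$\chi_\theta^2\le\frac2\Gamma\big(1+\|\bar w_\theta\|+\chi_\theta\big).$$

Using $2\chi_\theta/\Gamma\le\chi_\theta^2/2+2/\Gamma^2$ and $\Gamma\ge1$, we obtain

$$\chi_\theta^2\le\frac4\Gamma\big(2+\|\bar w_\theta\|\big).$$

Along a ray $\theta=t\xi$ we have $\bar w_0=0$ and $\|\frac{d}{dt}\bar w_{t\xi}\|\le\chi_{t\xi}^2$. Grönwall's inequality gives $2+\|\bar w_{t\xi}\|\le2e^{4t/\Gamma}\le3$ for $0\le t\le\Gamma/10$. So $\chi_{t\xi}^2\le12/\Gamma$ in this range. At $t=0$ this is the covariance bound.

Integrating twice gives $\log\mathbb E_\pi e^{t\langle\xi,w\rangle}\le6t^2/\Gamma$ in the same range. Markov's inequality with $t=\Gamma/(12\cdot21)$ yields

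$$\pi\{\langle\xi,w\rangle\ge1/21\}\le e^{-\Gamma/(24\cdot21^2)}=\frac1{2M}.\qquad☐$$

**Derivation for Lemma 9.** All points used below lie within $2\sqrt d\,\tau\le\alpha$ of $\mathcal X'$, and hence in $\mathcal X$.

Let $\phi$ be a concave $1$-Lipschitz function of one variable. Write $D^+\phi$ and $D^-\phi$ for its forward and backward difference quotients with step $h$. Every supergradient at $t$ lies in $[D^+\phi(t),D^-\phi(t)]$. Since $D^-\phi(t)=D^+\phi(t-h)$, the integral of $D^-\phi-D^+\phi$ over an interval telescopes to at most $2h$. So if $t$ is uniform on an interval of length $2\ell$,

$$\mathbb E\big[D^-\phi(t)-D^+\phi(t)\big]\le h/\ell.\tag{11}$$

Fix a query $x_j\in\mathcal X'$, and let $\tilde g$ be a supergradient of $f$ at $\hat x=(\hat c,\hat u_j)$. Then $\|\tilde g\|\le1$. We compare $g_j$ with $\tilde g$ one coordinate at a time.

- **A $c$-coordinate.** Condition on the history before $\hat c$ is drawn. By (11), the expected gap between the two quotients is at most $\tau$. Evaluation errors add at most $2\tau$.
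- **A $u$-coordinate.** Condition on the history before $\hat u_j$ is drawn. By (11), the expected gap at $(\bar c,\hat u_j)$ is at most $\tau$. Moving from $\bar c$ to $\hat c$ changes each quotient by at most $2\sqrt d\,\tau^3/\tau^2=2\sqrt d\,\tau$. Evaluation errors add at most $2\tau^3$.

Hence $\mathbb E\|g_j-\tilde g\|_1\le5d^{3/2}\tau$. By Markov's inequality and a union bound over at most $N$ queries, with probability at least $1-\eta$ we have $\|g_j-\tilde g\|_1\le\varepsilon/16$ for all of them.

On this event, use $\|\hat x-x_j\|\le\sqrt d\,\tau$ and $\|y-x_j\|_\infty\le2$. For every $y\in\mathcal X$,

$$f(y)\le f(\hat x)+\langle\tilde g,y-\hat x\rangle\le f(x_j)+\langle g_j,y-x_j\rangle+2\sqrt d\,\tau+\varepsilon/8.$$

Since $2\sqrt d\,\tau\le\varepsilon/8$, the lemma follows. ☐
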